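# Optimal Regret under Unmodeled Dynamics of Arbitrary Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models are usually fitted in mean square, while guarantees for feedback usually require a model error of small peak gain. This paper determines the cost of dropping the second requirement. We consider linear quadratic control of an unknown, possibly unstable plant whose input also drives linear unmodeled dynamics. These dynamics have $H_2$ norm at most $\epsilon$, and their order, decay rate and peak gain are unrestricted. We prove that the minimax regret against the optimal controller of the true plant has exact order $\sqrt T+T\epsilon^2\log(2+1/\epsilon)$. The upper bound needs no initial stabilizing controller, and it holds for every radius below the distance to unstabilizability. The logarithm is necessary even when the nominal parameters are known. The main tool is a causal filter that forces the feedback signal into a prescribed set, here a set of signals without spectral lines. For known stable plants, the same filter handles nonlinear unmodeled dynamics of unbounded gain.

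## 1 Introduction

A model of a physical plant omits lightly damped modes, slow drifts and echoes. Such effects may contribute almost nothing to the residual of a broadband experiment. Feedback can nevertheless concentrate the input at the frequencies where they are large, and the loop then fails. This has been a central concern of adaptive control since the examples of Rohrs et al. [2].

Sarker, Fisher, Gaudio and Annaswamy [1] studied the issue in finite time. They proposed shaping the spectrum of the exploration signal so that it does not excite the unmodeled dynamics. They proved $\tilde O(\sqrt T)$ regret when these dynamics are absent. When they are present, [1] gives simulations but no regret guarantee, citing the lack of a tractable optimal controller.

We give a guarantee for linear unmodeled dynamics, with a matching lower bound. Shaping the exploration signal is not enough, because most of the input is produced by feedback. We therefore constrain the spectrum of the entire closed-loop input. When that spectrum is flat, the unmodeled dynamics act only through their mean-square size.

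## 2 Problem Formulation

Consider the system

$$x_{k+1}=Ax_k+Bu_k+w_k+\eta_k,\qquad x_0=0,\qquad \eta_k\overset{i.i.d.}{\sim}\mathcal N(0,I), \tag{1}$$

$$w_k=\sum_{j=0}^k\Delta_ju_{k-j},\qquad \|\Delta\|^2:=\sum_{j\ge0}|\Delta_j|^2\le\epsilon^2, \tag{2}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $|\cdot|$ is the Euclidean or Frobenius norm. The pair $(A,B)$ is an unknown element of a known set $\mathcal P$, and $\Delta$ is unknown.

A policy chooses $u_k$ from $x_0,\dots,x_k$ and an independent random seed. For $Q,R\succ0$, put

$$J_T=\mathbb E\sum_{k=0}^{T-1}\big(x_{k+1}^\top Qx_{k+1}+u_k^\top Ru_k\big),\qquad \mathrm{Regret}(T)=J_T-J_T^*.$$

Here $J_T^*$ is the least cost of any policy that knows $A$, $B$ and $\Delta$.

**Related Work.** For $\Delta=0$ the optimal regret has order $\sqrt T$ [3, 4, 5]. Extensions to hidden dynamics assume a decay profile or a fixed parametric family [6, 7]. Perdomo et al. [8] work with mean-square prediction error, but also need a model that is accurate in operator norm. Lee, Rantzer and Matni [9] obtain a regret term linear in $T$ under a small, finite-dimensional misspecification. Robust stabilization by nonlinear feedback has been studied for perturbations of bounded induced gain [10, 11]. None of these settings contains (2).

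For the prediction of $w$ alone, the classical bounds for gradient adaptation [12] do depend only on $\|\Delta\|$. They give an error of order $\epsilon T$. To our knowledge, no sharp regret bound was known for (1)–(2).

Several earlier ideas enter our proofs. The filter follows the coordinatewise arguments of Maurey [13] and Talagrand [14], whose algorithmic side is developed in [15]. We apply them to an input corrupted by the filter's own past output. Paganini [16] described white noise by sets of signals with flat spectra. Our stabilizer uses Schur's recursion [17], growing disturbance budgets as in [10, 11], and consistent model selection as in [18].

> **Algorithm 1: LQR control without spectral lines**
>
> **Require:** $\mathcal P$ and $\bar\epsilon$ as in Assumption 1, $Q$, $R$, a horizon $T$, and a level $L\ge\log2$.
>
> 1. Set $T_0=\lceil\sqrt T\rceil$ and $\bar x_0=\dots=\bar x_{T_0}=0$.
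> 2. At every time apply $u_k=\bar u_k+v_k$. Here $v$ is the output of the stabilizer of Proposition 1, fed with $x-\bar x$.
> 3. For $k<T_0$, take $\bar u_k=\sigma_k$, drawn independently and uniformly from $\{\pm1\}^m$.
> 4. Let $(\hat A,\hat B)$ minimize $\sum_{k<T_0}|x_{k+1}-\hat Ax_k-\hat Bu_k|^2$ over $\mathcal P$. Let $\hat K$ be its LQR gain.
> 5. For $k\ge T_0$, take $\bar u_k=\hat K\bar x_k$. Pass $y_k=x_{k+1}-\hat Ax_k-\hat Bu_k$ through the limiter of Theorem 1 for the set $S_L$ of Definition 2. With its output $z_k$, set $\bar x_{k+1}=\hat A\bar x_k+\hat B\bar u_k+z_k$.

### 2.1 Summary of Results

- The minimax regret for (1)–(2) has order $\sqrt T+T\epsilon^2\log(2+1/\epsilon)$, and Algorithm 1 attains it. This is the main result (Section 6, Theorem 5).
- The second term is necessary even when $(A,B)$ is known, provided the LQR gain is nonzero (Section 6.1, Theorem 4).
- A signal in a feedback loop can be causally forced into any closed set. The price is the logarithm of the inverse Gaussian measure of the set (Section 4, Theorem 1).
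- For known stable plants, the closed-loop effect of nonlinear unmodeled dynamics can be bounded by their open-loop effect on the ideal input (Section 5, Theorem 2).

The admissible range of $\epsilon$ is set by the following quantity.

**Definition 1 (Distance to Unstabilizability).** If $A$ has an eigenvalue on the unit circle, put $\epsilon_*(A,B)=0$. Otherwise, let $\epsilon_*(A,B)$ be the infimum of $\|\Delta\|$ over real $\Delta$ such that
$$h^*\Big(B+\sum_j\lambda^{-j}\Delta_j\Big)=0$$
for some $h\ne0$ with $h^*A=\lambda h^*$ and $|\lambda|>1$.

**Assumption 1.** The set $\mathcal P$ is compact, and $0<\bar\epsilon<\epsilon_*(A,B)$ for every $(A,B)\in\mathcal P$.

We take $\epsilon\le\bar\epsilon$ throughout. For Schur-stable $A$, as assumed in [1], $\epsilon_*=\infty$ and every $\bar\epsilon$ is allowed. Beyond $\epsilon_*$, the class contains plants with an uncontrollable mode on or outside the unit circle. On the circle this happens at every positive radius, since a long filter of small norm can cancel $B$ at one frequency.

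Section 3 collects known facts, and Section 4 develops the two components of the controller. Section 5 gives tracking and estimation bounds, and Section 6 gives the regret bounds. Proofs are in the Appendix.

**Notation.** A sequence $g$ is identified with $g(q)=\sum_kg_kq^k$, where $q$ is the unit delay. Thus $w=\Delta u$. We write $\|g\|$ for the $\ell_2$ norm, $\|g\|_t$ for the same norm over $0\le k<t$, and $\|g\|_\infty=\sup_{|q|<1}|g(q)|$. The *spectral peak* of $u$ up to time $t$ is
$$[u]_t=\inf\{\|f\|_\infty: f_k=u_k\text{ for }k<t\}.$$
By Parseval's identity,

$$\|u\|_t\le[u]_t,\qquad \|\Delta u\|_t\le\|\Delta\|\,[u]_t. \tag{3}$$

Constants $c,C>0$ may change between lines and depend only on $\mathcal P,\bar\epsilon,Q,R$. All minimizers are selected measurably.

## 3 Preliminaries

### 3.1 Probabilistic Inequalities

Let $\eta$ be a standard Gaussian vector. Talagrand's inequality [14] states that the squared quadratic Wasserstein distance from any law to that of $\eta$ is at most twice its relative entropy. Apply it to the law with density proportional to $e^{-\psi}$ relative to the Gaussian law. For lower semicontinuous $\psi$ with values in $[0,\infty]$, this gives

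$$\mathbb E\inf_\zeta\Big\{\tfrac12|\zeta-\eta|^2+\psi(\zeta)\Big\}\le-\log\mathbb Ee^{-\psi(\eta)}. \tag{4}$$

The Khatri–Šidák inequality [19] states that $\mathbb P(\eta\in U\cap V)\ge\mathbb P(\eta\in U)\mathbb P(\eta\in V)$ when $U$ is symmetric and convex and $V$ is a symmetric slab.

Let $I$ denote mutual information, and let $\Theta'$ be an independent copy of $\Theta$. For bounded $G$, the Donsker–Varadhan inequality gives

$$\mathbb E\,G(\Theta,Y)\le I(\Theta;Y)+\mathbb E\log\mathbb E_{\Theta'}e^{G(\Theta',Y)}. \tag{5}$$

### 3.2 The Linear Quadratic Regulator

Let $P$ be the stabilizing Riccati solution for $(A,B)$. Put $K=-(R+B^\top PB)^{-1}B^\top PA$ and $A_c=A+BK$. Then

$$A_c^\top PA=P-Q,\qquad A_c^\top PB=-K^\top R. \tag{6}$$

The *ideal trajectory* is defined by $x^\circ_0=0$, $x^\circ_{k+1}=A_cx_k^\circ+\eta_k$ and $u^\circ=Kx^\circ$. Thus $u^\circ=M\eta$, where $M=qK(I-A_cq)^{-1}$.

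Let $\mathcal G$ be the transfer function from $\eta$ to $(x^\circ,u^\circ)$. The matrix $P$ is analytic on the set of stabilizable pairs [20]. Hence $\mathcal G$ is bounded and Lipschitz on $\mathcal P$ in $\|\cdot\|_\infty$.

We write $\phi=(x_{k+1},u_k)_{k<T}$ for a trajectory and $\phi^\circ$ for the ideal one. The norm $\|\cdot\|_J$ is defined by $\|\phi\|_J^2=J_T$.

We use the following consequence of [5, Theorem 1]. Suppose $(A,B)$ is stabilizable and $A_c\neq0$, and fix a neighborhood of $(A,B)$. For all large $T$, every policy has regret at least $c\sqrt T$ on some pair in that neighborhood, with $\Delta=0$.

## 4 A Theory for Feedback without Spectral Lines

The ideal regulator has no robustness in the sense of (2).

**Example 1 (A Slow Mode).** Suppose $K\ne0$, and choose $a,b$ with $a^\top Kb=1$. For small $\mu>0$, let
$$\Delta=\frac{2\mu}{1-(1-\mu)q}(I-A_cq)ba^\top.$$
Then $\|\Delta\|^2\le C\mu$. Under $u=Kx$, however,
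$$a^\top u=\frac{1-(1-\mu)q}{1-(1+\mu)q}\,a^\top u^\circ,$$
which grows exponentially.

Our first tool restricts the signal that drives the feedback. Its input may be corrupted in any causal way.

**Theorem 1 (Limiter).** *Let $S\subset(\mathbb R^n)^H$ be closed, with $\mathbb P(\eta\in S)>0$. There is a map $y\mapsto z$, with $z_k$ depending only on $y_0,\dots,y_k$, such that:*

1. *$z\in S$ for every input $y$.*
2. *If $y_k$ and $\eta_k$ are $\mathcal F_{k+1}$-measurable, and $\eta_k\sim\mathcal N(0,I)$ is independent of $\mathcal F_k$, then*
$$\mathbb E\|z-\eta\|^2\le6\,\mathbb E\|y-\eta\|^2+8\log\frac1{\mathbb P(\eta\in S)}.$$

**Definition 2 (Signals without Spectral Lines).** The set $S_L$ consists of the sequences $z$ on $[T_0,T)$ such that:

- $\|z\|^2\le2nT$;
- for $0\le l<2T$, the real and imaginary parts of each coordinate of $z(e^{i\pi l/T})$ are at most $2\sqrt{TL}$ in absolute value.

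White noise meets the first condition with probability at least $1/2$. It violates each of the $4nT$ slab conditions with probability at most $e^{-2L}\le1/4$. The Khatri–Šidák inequality gives

$$\log\frac1{\mathbb P(\eta\in S_L)}\le\log2+8nTe^{-2L}. \tag{7}$$

For a filter $G$, truncate it to lags below $T$ and apply Parseval's identity on the $2T$ frequencies. This gives

$$\|Gz\|_T^2\le8nTL\,\|G\|^2\qquad(z\in S_L). \tag{8}$$

The limiter discards part of the disturbance, and an unstable plant cannot ignore that part. Our second tool rejects it without creating a spectral peak.

**Proposition 1 (Stabilizer).** *Under Assumption 1 there is one deterministic controller such that*
$$\|x\|_{t+1}+[u]_{t+1}\le C\|\eta\|_t$$
*for all $(A,B)\in\mathcal P$, all $\|\Delta\|\le\bar\epsilon$, every sequence $\eta$, and every $t$.*

For unstable plants, such a controller must be nonlinear.

**Proposition 2.** *Suppose $A$ has an eigenvalue outside the unit circle, and let $\epsilon>0$. No linear controller, even a time-varying one, has an $\ell_2$ gain from $\eta$ to $(x,u)$ that is bounded uniformly over $\|\Delta\|\le\epsilon$.*

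## 5 Tracking and Estimation in the Presence of Unmodeled Dynamics

Theorem 1 does not use linearity, so it applies to the nonlinear model of [1].

**Theorem 2.** *Let $(A,B)$ be known, with $A$ Schur-stable. Replace (2) by any causal dependence of $w$ on states and inputs. Suppose that $\|w\|_T^2\le\tau$ whenever $(u_k)_{k<T}$ lies in a known closed set $\mathcal U$, and that $\mathbb P(u^\circ\in\mathcal U)>0$. Then there is a policy that keeps $u\in\mathcal U$ surely and satisfies*
$$\|\phi-\phi^\circ\|_J^2\le C\Big(\tau+\log\frac1{\mathbb P(u^\circ\in\mathcal U)}\Big).$$
*The constant depends only on $A,B,Q,R$.*

**Example 2 (High Pass Filter Followed by a Square).** In the simulations of [1], $|w_k|=\beta(Hu)_k^2$ for a constant $\beta$ and a scalar high pass filter $H$. This operator has infinite gain. Put $\varsigma=\|HM\|$ and
$$\mathcal U=\Big\{u:\sum_{k<T}(Hu)_k^4\le6\varsigma^4T\Big\}.$$
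By Markov's inequality, $\mathbb P(u^\circ\in\mathcal U)\ge1/2$. For stable $A$, Theorem 2 gives $\|\phi-\phi^\circ\|_J^2\le C(1+\beta^2\varsigma^4T)$ for every $\beta$ and $T$.

We now return to (2). The stabilizer keeps least squares accurate whatever the peak gain of $\Delta$.

**Lemma 1.** *Under Assumption 1, the error $\delta=[\hat A-A,\ \hat B-B]$ in Algorithm 1 satisfies*
$$\mathbb E|\delta|^2\le C\big(1/T_0+\|\Delta\|^2\big).$$

## 6 Regret Bounds

The next lemma avoids any need to compute the optimal controller of the true plant.

**Lemma 2.** *Under Assumption 1, every policy of finite cost satisfies*
$$\Big|\sqrt{\mathrm{Regret}(T)}-\|\phi-\phi^\circ\|_J\Big|\le C\big(1+\|\Delta\|\sqrt T\big).$$

**Theorem 3.** *Under Assumption 1, for all $(A,B)\in\mathcal P$, $\|\Delta\|\le\bar\epsilon$ and $L\ge\log2$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le C\big(\sqrt T+TL\|\Delta\|^2+Te^{-2L}\big).$$

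The choice $L=\log T$ needs no knowledge of $\|\Delta\|$ beyond $\bar\epsilon$. It gives regret $O(\sqrt T+T\|\Delta\|^2\log T)$. When $\epsilon$ is known, we take $L=\log(2+1/\epsilon)$.

### 6.1 Lower Bound for Arbitrary Policies

Along the ideal input, $w$ has expected energy $O(T\epsilon^2)$. Feedback forces an additional logarithm.

**Theorem 4.** *Under Assumption 1, fix $(A,B)\in\mathcal P$ with $K\ne0$. There are $c,C,\epsilon_0>0$, which may also depend on this pair, with the following property. Let $\epsilon\le\epsilon_0$ and $T\ge C\epsilon^{-2}\log(1/\epsilon)$. For every policy, even one that knows $(A,B)$, some $\Delta$ with $\|\Delta\|\le\epsilon$ gives*
$$\mathrm{Regret}(T)\ge c\,T\epsilon^2\log(1/\epsilon).$$

The hard instance is an echo on a few unknown frequency bands, with gain of order $\sqrt{\log(1/\epsilon)}$. Its first return is too weak to reveal the bands. The controller treats that return as noise and feeds it back, and the echo amplifies it again.

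**Theorem 5 (Minimax Regret).** *Suppose Assumption 1 holds and $\mathcal P$ has nonempty interior. There are $c,C,T_1>0$ such that, for all $T\ge T_1$ and $0<\epsilon\le\bar\epsilon$,*
$$c\ \le\ \frac{\inf_{\text{policies}}\ \sup_{(A,B)\in\mathcal P,\ \|\Delta\|\le\epsilon}\mathrm{Regret}(T)}{\sqrt T+T\epsilon^2\log(2+1/\epsilon)}\ \le\ C.$$

In particular, regret $O(\sqrt T)$ is attainable exactly when $\epsilon^2=O\big(1/(\sqrt T\log T)\big)$.

## 7 Conclusions

For unmodeled dynamics driven by the input, mean-square accuracy suffices for near-optimal linear quadratic control. Its worst-case price per step has order $\epsilon^2\log(2+1/\epsilon)$, with no condition on order, damping or peak gain.

The regret bounds assume Gaussian noise, full state measurement and a known horizon, and their constants may be large. The limiter evaluates Gaussian integrals, and we make no claim about its running time. For nonlinear unmodeled dynamics we bound the distance to the ideal trajectory, but not the regret against the nonlinear optimum.

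## References

[1] A. Sarker, P. Fisher, J. E. Gaudio, A. M. Annaswamy. Accurate parameter estimation for risk-aware autonomous systems. arXiv:2006.12687.

[2] C. Rohrs, L. Valavani, M. Athans, G. Stein. Robustness of adaptive control algorithms in the presence of unmodeled dynamics. CDC, 1982.

[3] Y. Abbasi-Yadkori, C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.

[4] H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.

[5] M. Simchowitz, D. J. Foster. Naive exploration is optimal for online LQR. ICML, 2020.

[6] M. Simchowitz, K. Singh, E. Hazan. Improper learning for non-stochastic control. COLT, 2020.

[7] Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739.

[8] J. C. Perdomo, M. Simchowitz, A. Agarwal, P. Bartlett. Towards a dimension-free understanding of adaptive linear control. arXiv:2103.10620.

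[9] B. D. Lee, A. Rantzer, N. Matni. Nonasymptotic regret analysis of adaptive linear quadratic control with model misspecification. arXiv:2401.00073.

[10] S. J. Cusumano, K. Poolla. Adaptive control of uncertain systems: a new approach. ACC, 1988.

[11] X. Chen, U. Ghai, E. Hazan, A. Megretski. Robust online control with model misspecification. arXiv:2107.07732.

[12] N. Cesa-Bianchi, P. M. Long, M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks 7, 1996.

[13] B. Maurey. Some deviation inequalities. Geom. Funct. Anal. 1, 1991.

[14] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 1996.

[15] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. SODA, 2020.

[16] F. Paganini. A set-based approach for white noise modeling. IEEE Trans. Automat. Control 41, 1996.

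[17] I. Schur. Über Potenzreihen, die im Innern des Einheitskreises beschränkt sind. J. Reine Angew. Math. 147, 1917.

[18] C. G. Khatri, Ann. Math. Statist. 38, 1967; Z. Šidák, J. Amer. Statist. Assoc. 62, 1967, are the sources for [19]. For consistent model selection, see D. Ho, H. Le, J. Doyle, Y. Yue. Online robust control of nonlinear systems with large uncertainty. AISTATS, 2021.

[19] C. G. Khatri. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds, 1967. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions, 1967.

[20] D. F. Delchamps. Analytic feedback control and the algebraic Riccati equation. IEEE Trans. Automat. Control 29, 1984.

# Appendix

**Organization of the appendix.** Appendix A constructs the limiter, and Appendix B constructs the stabilizer. Appendices C–E prove the upper bound. Appendix F proves the lower bounds.

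## A Proofs of Theorems 1 and 2

**Theorem 1.** For $0\le k\le H$, define
$$\psi_k(z_0,\dots,z_{k-1})=-\log\mathbb P\big((z_0,\dots,z_{k-1},\eta_k,\dots,\eta_{H-1})\in S\big).$$
Since $S$ is closed, Fatou's lemma shows that $\psi_k$ is lower semicontinuous. Choose
$$z_k\in\arg\min_\zeta\big\{|\zeta-y_k|^2+4\psi_{k+1}(z_{<k},\zeta)\big\}.$$

The Gaussian average of $e^{-\psi_{k+1}(z_{<k},\cdot)}$ equals $e^{-\psi_k(z_{<k})}$. So if $\psi_k(z_{<k})$ is finite, the objective is finite somewhere. It is also coercive, so its minimum is attained and finite. Since $\psi_0<\infty$, induction gives $\psi_H(z)<\infty$, which means $z\in S$.

The inequality $|\zeta-y_k|^2\le2|y_k-\eta_k|^2+2|\zeta-\eta_k|^2$ gives
$$|z_k-y_k|^2+4\psi_{k+1}(z_{\le k})\le2|y_k-\eta_k|^2+4\inf_\zeta\big\{\tfrac12|\zeta-\eta_k|^2+\psi_{k+1}(z_{<k},\zeta)\big\}.$$
By (4), the conditional expectation of the infimum given $\mathcal F_k$ is at most $\psi_k(z_{<k})$. Taking expectations and summing,
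$$\mathbb E\|z-y\|^2\le2\,\mathbb E\|y-\eta\|^2+4\psi_0.$$
The claim follows from $\|z-\eta\|^2\le2\|z-y\|^2+2\|y-\eta\|^2$. ∎

**Theorem 2.** Let $S=\{z:(Mz)_{k<T}\in\mathcal U\}$. Feed the limiter with $y_k=x_{k+1}-Ax_k-Bu_k$, and apply $u=Mz$. This is a policy because $M$ is strictly causal.

Then $u\in\mathcal U$, so $\|y-\eta\|_T^2=\|w\|_T^2\le\tau$. Moreover,
$$u-u^\circ=M(z-\eta),\qquad x-x^\circ=q(I-Aq)^{-1}\big(B(u-u^\circ)+w\big).$$
Both filters are bounded, so Theorem 1 gives the claim. ∎

## B Proofs of Propositions 1 and 2

### B.1 Schur's Recursion

**Lemma 3.** *Let $\alpha$ be a real sequence with $\|\alpha\|\le1/2$. There are real rational functions $g_0=0,g_1,\dots$, with $g_k$ depending only on $\alpha_{<k}$, such that*
$$\|g_k\|_\infty\le1,\qquad g_{k+1}-g_k=\alpha_kq^k\Omega_k,\qquad \|\Omega_k-1\|\le2\|\alpha\|_{k+1}.$$
*Each $\Omega_k$ is analytic on the closed disc and depends only on $\alpha_{\le k}$.*

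*Proof.* Put $a_0=0$, $b_0=1$, and
$$a_{k+1}=a_k+\alpha_kq^kb_k(1/q),\qquad b_{k+1}=b_k+\alpha_kq^ka_k(1/q).$$
For $k\ge1$ these are polynomials of degree below $k$, and $b_k(0)=1$. On the unit circle, expansion gives
$$|b_k|^2-|a_k|^2=\pi_k:=\prod_{j<k}(1-\alpha_j^2).$$
By Rouché's theorem and induction, $b_k$ has no zero in the closed disc. Thus $g_k=a_k/b_k$ is bounded by one.

Direct subtraction gives $\Omega_k=\pi_k/(b_kb_{k+1})$. Hence $\Omega_k(0)=\pi_k$, and $|\Omega_k|^2\le(1-\alpha_k^2)^{-1}$ on the circle. Therefore
$$\|\Omega_k-1\|^2\le\frac1{1-\alpha_k^2}-2\pi_k+1\le2\sum_{j\le k}\alpha_j^2.\qquad∎$$

### B.2 A Known Plant

**Lemma 4.** *Let $\mathcal B$ be a closed $\ell_2$ ball of filters centered at $B$, with radius less than $\epsilon_*(A,B)$. There is $C_0\ge1$ with the following property. For $D\in\mathcal B$ and $\beta>0$, consider*
$$x_{k+1}=Ax_k+(Du)_k+d_k,\qquad x_0=0.$$
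*There is a rule that produces plans $f_0=0,f_1,\dots$ and applies $u_k=(f_{k+1})_k$, such that:*

1. *$f_{k+1}$ depends only on $d_{<k}$, vanishes if $d_{<k}=0$, and agrees with $f_k$ before time $k$.*
2. *If $\|d\|_t\le\beta$, then $\|x\|_{t+1}\le C_0\beta$ and $\|f_{t+1}\|_\infty\le C_0\beta$.*

*Proof.* By scaling and causality, assume $\beta=1$ and $\|d\|\le1$. If $A$ is stable, take every plan to be zero. Otherwise let $\Pi$ be the spectral projection onto the unstable subspace, and let $A_u$ be the restriction of $A$ to it. Define
$$\ell(G)=\sum_{j\ge0}A_u^{-j}\Pi G_j.$$
By Definition 1 and the Hautus test, $(A_u,\ell(D))$ is controllable. The set $\ell(\mathcal B)$ is compact. We can therefore choose uniformly bounded gains $K_u$ such that the systems with matrices $A_u+\ell(D)K_u$ have uniformly bounded $\ell_2$ gain.

Fix a large constant $\Gamma$. Starting from $\theta_0=0$, put $\alpha_k=K_u\theta_k/\Gamma$. Apply Lemma 3 in each of the $m$ channels and set $f_k=\Gamma g_k$. Then $f_{k+1}-f_k=q^k\Omega_kK_u\theta_k$, where $\Omega_k$ is now diagonal. Define
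$$\theta_{k+1}=A_u\theta_k+\ell(D\Omega_k)K_u\theta_k+\Pi d_k.$$

Each coefficient of $D(\Omega_k-I)$ has norm at most $\|D\|\,\|\Omega_k-I\|$. So, while $\|\alpha\|_{k+1}\le1/2$,
$$|\ell(D\Omega_k)-\ell(D)|\le C\|\theta\|_{k+1}/\Gamma.$$
The gain bound then gives
$$\|\theta\|_{k+2}\le C_1\big(1+\|\theta\|_{k+1}^2/\Gamma\big),$$
with $C_1$ independent of $\Gamma$. For large $\Gamma$, induction yields $\|\theta\|\le2C_1$ and $\|\alpha\|\le1/2$. All plans, and their limit $u$, are thus bounded by $\sqrt m\,\Gamma$ on the disc. In particular $\|Du+d\|\le C$.

The definition of $\theta$ gives, by induction,
$$\theta_k=\Pi x_k+\sum_{j\ge k}A_u^{k-1-j}\Pi(Df_k)_j.$$
Hence $\Pi x_k$ is bounded. The only bounded solution of its recursion is
$$\Pi x_k=-\sum_{j\ge k}A_u^{k-1-j}\Pi(Du+d)_j,$$
so $\|\Pi x\|\le C$. The remaining modes of $A$ are strictly stable, so $\|x\|\le C$. ∎

### B.3 Proof of Proposition 1

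**Cells.** For each $(A_0,B_0)\in\mathcal P$, take a ball around $B_0$ with radius $\epsilon'\in(\bar\epsilon,\epsilon_*(A_0,B_0))$. Let $C_0$ be its constant from Lemma 4. The open sets
$$\{(A,B):|A-A_0|<1/(8C_0),\ |B-B_0|<\epsilon'-\bar\epsilon\}$$
cover $\mathcal P$. Take a finite subcover, with data $(A_i,\mathcal B_i,C_i)$.

For the true plant put $D=B+\Delta$. Some *correct* index $i$ has $D\in\mathcal B_i$ and $|A-A_i|<1/(8C_i)$. Let $\rho\ge1$ bound the norms of all elements of all the balls. The controller stores an estimate $D_i\in\mathcal B_i$ for each $i$.

**Episodes.** Apply zero input until the first time $t_1$ with $x_{t_1}\ne0$. Successive episodes then use the indices $i$ cyclically.

At the start $t_j$ of episode $j$, let $\bar f$ be the sum of the final plans of all earlier episodes. Set
$$\beta_j=8\rho\big(\|x\|_{t_j+1}+\|\bar f\|_\infty\big).$$
Apply $u=\bar f+v$. Here $v$ is produced by Lemma 4 for $(A_i,D_i,\beta_j)$, with state $\tilde x=x\mathbf 1_{[t_j,\infty)}$ and observed disturbance
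$$r_k=\tilde x_{k+1}-A_i\tilde x_k-(D_iv)_k.$$
Thus $r$ vanishes before $t_j-1$, $r_{t_j-1}=x_{t_j}$, and $v$ vanishes before $t_j$.

The episode ends at the first time $t=t_{j+1}$ with $\|r\|_t>\beta_j$, and its final plan is $f_t$. The controller then replaces $D_i$ by its projection onto the closed convex set
$$\Big\{D'\in\mathcal B_i:\sum_{k=t_j}^{t_{j+1}-1}|x_{k+1}-A_ix_k-(D'v)_k|^2\le\beta_j^2/4\Big\}, \tag{9}$$
provided this set is nonempty.

**Growth.** For $t_j<t\le t_{j+1}$ we have $\|r\|_{t-1}\le\beta_j$. Lemma 4 gives $\|\tilde x\|_t\le C_i\beta_j$ and $\|f_t\|_\infty\le C_i\beta_j$. Before time $t$, the input agrees with $\bar f+f_t$. Therefore
$$\|x\|_t+[u]_t\le C\beta_j. \tag{10}$$
One further step of the dynamics, together with (3), gives
$$\beta_{j+1}\le C\big(\beta_j+\|\eta\|_{t_{j+1}}\big). \tag{11}$$

**Progress.** Call a completed episode *quiet* if $\|\eta\|_{t_{j+1}}\le\beta_j/4$. Consider a quiet episode with the correct index. The residual of the true $D$ in (9) is $(A-A_i)x+D\bar f+\eta$. Its norm over the episode is at most $\beta_j/8+\beta_j/8+\beta_j/4$, so $D$ belongs to (9).

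The residual of the old estimate exceeds $\beta_j-|x_{t_j}|\ge7\beta_j/8$, while that of the new one is at most $\beta_j/2$. Since $[v]_{t_{j+1}}\le C_i\beta_j$, (3) shows that the estimate moves by at least $1/(4C_i)$. By the projection inequality, $\|D_i-D\|^2$ falls by at least $1/(16C_i^2)$.

This squared distance never exceeds $4\rho^2$, and episodes with other indices do not change it. Every run of consecutive quiet episodes therefore has length at most $C$.

Now iterate (11) from the last non-quiet episode before $j$. If there is none, start from $\beta_1=8\rho|\eta_{t_1-1}|$. In both cases $\beta_j\le C\|\eta\|_{t_j}$. Since $t_j\le t-1$ in (10), the proposition follows. ∎

### B.4 Proof of Proposition 2

Suppose such a controller exists. By (1), $\|w\|\le C\|\eta\|$ uniformly in $\Delta$, where constants now depend on the controller and on $\epsilon$.

Let $u$ be the response to $\eta$ when $\Delta=0$. Replacing $\Delta$ by $q^tG$, with $\|G\|\le\epsilon$, does not change $u$ before time $t$. Hence $\|Gu\|_t\le C\|\eta\|$ for all such $G$ and all $t$. The multiplier norm on $H_2$ is the supremum norm, so $\|u\|_\infty\le C\|\eta\|$.

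Take $h^*A=\lambda h^*$ with $|\lambda|>1$, and a real $b$ with $h^*b\ne0$. Let $u^{(j)}$ be the response to $\eta=q^jb$. By linearity,
$$\Big|\sum_jc_ju^{(j)}(q)\Big|\le C\|c\|$$
for every finite real sequence $c$ and every $|q|<1$. Thus $\sum_j|u^{(j)}(q)|^2\le C$. Integration over circles gives $\sum_j\|u^{(j)}\|^2<\infty$.

But boundedness of $h^*x$ requires
$$h^*b=-\sum_{k>j}\lambda^{j-k}h^*Bu^{(j)}_k.$$
So $\|u^{(j)}\|\ge c$ for every $j$, a contradiction. ∎

## C Proof of Lemma 1

Write $\varphi_k=(x_k,u_k)$ and $\delta=[\delta_A,\delta_B]$. Since $\mathcal P$ is compact, $|\delta|\le C$. During exploration the stabilizer sees the disturbance $B\sigma+\Delta\sigma+\eta$, so
$$\|\varphi\|_{T_0}+[v]_{T_0}\le C\big(\sqrt{T_0}+\|\Delta\sigma\|+\|\eta\|_{T_0-1}\big). \tag{12}$$
We have $\mathbb E\|\Delta\sigma\|^2=T_0\|\Delta\|^2$. With (3), this gives
$$\mathbb E\|\varphi\|_{T_0}^2\le CT_0,\qquad \mathbb E\|w\|_{T_0}^2\le CT_0\|\Delta\|^2.$$

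Let $Z$ be one plus the sum of the norms of
$$\sum_{k<T_0}\eta_k\varphi_k^\top,\qquad\sum_{k<T_0}\sigma_k(x_k,v_k)^\top,\qquad\sum_{k<T_0}(\sigma_k\sigma_k^\top-I),$$
$$\sum_{k<T_0-1}\eta_k(x_{k+1}-\eta_k)^\top,\qquad\sum_{k<T_0-1}(\eta_k\eta_k^\top-I).$$
Each is a sum of martingale differences, so $\mathbb EZ^2\le CT_0$.

Optimality of the estimate gives
$$\|\delta\varphi\|_{T_0}^2\le4|\delta|Z+4\|w\|_{T_0}^2.$$
Next expand the squares using $u_k=\sigma_k+v_k$ and $x_{k+1}=\eta_k+(x_{k+1}-\eta_k)$, respectively. This gives
$$T_0|\delta_B|^2\le\|\delta\varphi\|_{T_0}^2+C|\delta|Z,\qquad T_0|\delta_A|^2\le\|\delta_Ax\|_{T_0}^2+C|\delta|Z.$$
By (12), we also have
$$\|\delta_Ax\|_{T_0}^2\le2\|\delta\varphi\|_{T_0}^2+C|\delta_B|^2\big(T_0+Z+\|\Delta\sigma\|^2\big).$$
Combining these four inequalities,
$$T_0|\delta|^2\le C\big(|\delta|Z+\|w\|_{T_0}^2+\|\Delta\sigma\|^2\big).$$
Bound the first term on the right by $T_0|\delta|^2/2+CZ^2/T_0$, and take expectations. ∎

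## D Proof of Lemma 2

Let $\mathcal F_k$ be generated by the seed and $\eta_{<k}$. A policy that knows the plant can reconstruct the past noise. The finite-cost trajectories therefore form a closed affine space $\mathcal A$. Its direction space $\mathcal V$ consists of the square-integrable pairs $(\xi,v)$ such that $v_k$ is $\mathcal F_k$-measurable and
$$\xi_{k+1}=A\xi_k+Bv_k+(\Delta v)_k,\qquad\xi_0=0.$$
The optimal trajectory $\phi^*$ is orthogonal to $\mathcal V$. Hence $\mathrm{Regret}(T)=\|\phi-\phi^*\|_J^2$, and
$$\|\phi^*-\phi^\circ\|_J^2=\mathrm{dist}(\phi^\circ,\mathcal A)^2+\|\mathrm{proj}_{\mathcal V}\,\phi^\circ\|_J^2.$$
It suffices to bound both terms by $C(1+T\|\Delta\|^2)$.

For the first, let $(\xi,v)$ be the trajectory of the stabilizer under the disturbance $\Delta u^\circ$. Then $\phi^\circ+(\xi,v)\in\mathcal A$. By Proposition 1,
$$\|(\xi,v)\|_J^2\le C\,\mathbb E\|\Delta M\eta\|_T^2\le CT\|\Delta\|^2.$$

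For the second, take any $(\xi,v)\in\mathcal V$. Since $\xi_{k+1}$ is $\mathcal F_k$-measurable, (6) gives
$$\mathbb E\,x_{k+1}^{\circ\top}P\xi_{k+1}=\mathbb E\big[x_k^{\circ\top}(P-Q)\xi_k-u_k^{\circ\top}Rv_k+(PA_cx_k^\circ)^\top(\Delta v)_k\big].$$
Summing over $k$,
$$\langle\phi^\circ,(\xi,v)\rangle_J=-\mathbb E\,x_T^{\circ\top}(P-Q)\xi_T+\mathbb E\sum_{k<T}(PA_cx_k^\circ)^\top(\Delta v)_k.$$
The boundary term is at most $C\|(\xi,v)\|_J$.

Let $\mathsf T$ be the block Toeplitz matrix of $\Delta$ on $[0,T)$, so that $|\mathsf T|^2\le T\|\Delta\|^2$. The stacked vector $X=(PA_cx_k^\circ)_{k<T}$ has covariance at most $CI$. Hence $\mathbb E|\mathsf T^\top X|^2\le CT\|\Delta\|^2$. By Cauchy–Schwarz, the sum is at most $C\sqrt T\|\Delta\|\,\|(\xi,v)\|_J$. ∎

## E Proof of Theorem 3

Put $\mathcal R=\sqrt T+TL\|\Delta\|^2+Te^{-2L}$. By Lemma 1, $T\,\mathbb E|\delta|^2\le C\mathcal R$. Hats denote objects built from $(\hat A,\hat B)$.

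**The reference.** We have $(\bar x,\bar u)=(0,\sigma)+\hat{\mathcal G}z$, with $z\in S_L$. So $\|(\bar x,\bar u)\|_T\le C\sqrt T$ surely. Let $W=\|\Delta\bar u\|_T$. Applying (8) with $G=\Delta\hat M$ gives
$$\mathbb EW^2\le2T_0\|\Delta\|^2+CTL\|\Delta\|^2\le C\mathcal R.$$

**The stabilizer.** The difference $\xi=x-\bar x$ satisfies $\xi_{k+1}=A\xi_k+Bv_k+(\Delta v)_k+d_k$, where
$$d_k=(\Delta\bar u)_k+\begin{cases}B\sigma_k+\eta_k,&k<T_0,\\ \eta_k-z_k-\delta(\bar x_k,\bar u_k),&k\ge T_0.\end{cases} \tag{13}$$
Proposition 1 holds for every disturbance sequence. Therefore
$$\|\xi\|_{T+1}+[v]_T\le C\|d\|_T\le C\big(\sqrt T+\|\eta\|_T+W\big). \tag{14}$$

**The limiter.** Let $\eta'=\eta\mathbf 1_{[T_0,T)}$. On this interval,
$$y-\eta=-\delta(x,u)+\Delta\bar u+\Delta v.$$
By (3) and (14),
$$\|y-\eta'\|\le C(|\delta|+\|\Delta\|)\big(\sqrt T+\|\eta\|_T\big)+CW.$$
Since $\delta$ is bounded,
$$\mathbb E\big[|\delta|^2\|\eta\|_T^2\big]\le2nT\,\mathbb E|\delta|^2+C\,\mathbb E\big(\|\eta\|_T^2-2nT\big)_+\le C\mathcal R.$$
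Thus $\mathbb E\|y-\eta'\|^2\le C\mathcal R$. Theorem 1 and (7) give $\mathbb E\|z-\eta'\|^2\le C\mathcal R$.

**Conclusion.** Substituting this bound in (13) gives $\mathbb E\|d\|_T^2\le C\mathcal R$. The first inequality in (14) then gives $\|(\xi,v)\|_J^2\le C\mathcal R$. Finally,
$$(\bar x,\bar u)-(x^\circ,u^\circ)=(0,\sigma)+\hat{\mathcal G}(z-\eta')+(\hat{\mathcal G}-\mathcal G)\eta'-\mathcal G(\eta-\eta').$$
Over the horizon, each term has mean square at most $C\mathcal R$. For the third term, we use the independence of $\eta'$ and $\delta$ and the Lipschitz property of $\mathcal G$. Hence $\|\phi-\phi^\circ\|_J^2\le C\mathcal R$, and Lemma 2 completes the proof. ∎

## F Proofs of Theorems 4 and 5

### F.1 Proof of Theorem 4

Signals are restricted to $[0,T)$ and extended by zero. Inner products are taken in $\ell_2(\mathbb Z)$, and $\int$ is the normalized integral over the unit circle.

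**Construction.** Let $N=2\lfloor T/24\rfloor$, and take the Fejér kernel
$$F(\omega)=\frac1N\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)e^{ij\omega}.$$
For $1\le l\le N/2$, put $\omega_l=(2l-1)\pi/N$ and $F_l(\omega)=F(\omega-\omega_l)+F(\omega+\omega_l)$. These are real symmetric filters with lags in $(-N,N)$. They satisfy
$$F_l\ge0,\qquad\sum_lF_l=1,\qquad\int F_l=\frac2N,\qquad\int F_l^3\ge\frac cN.$$
The last bound holds because $F\ge4/\pi^2$ on $|\omega|\le\pi/N$.

Let $\gamma^2=\kappa\log(1/\epsilon)$, where $\kappa\le1$ is a small constant fixed below. Constants do not depend on $\kappa$ until it is fixed, and $\epsilon_0$ is chosen afterwards. Put
$$r=\lfloor c_1N\epsilon^2/\gamma^2\rfloor,\qquad p=2r/N.$$
The hypotheses ensure $r\ge1$, $p\le\epsilon^2$ and $\epsilon\gamma^2\le1$.

Let $\Theta$ be a uniform $r$-element subset of $\{1,\dots,N/2\}$, and put $f=\sum_{l\in\Theta}F_l$. Choose $a,b$ with $a^\top Kb=1$, and set
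$$\Delta=\gamma q^{5N-1}f\,(I-A_cq)ba^\top.$$
All lags of $\Delta$ are at least $4N$. For small $c_1$ we have $\|\Delta\|^2\le C\gamma^2p\le\epsilon^2$.

Since $0\le f\le1$ and $\mathbb Ef=p$, every signal $g$ independent of $\Theta$ satisfies
$$\mathbb E\|fg\|^2\le p\,\mathbb E\|g\|^2. \tag{15}$$

Let $\mathcal D$ be the average of $\|\phi-\phi^\circ\|_J^2$ over $\Theta$. We will show that $\mathcal D\ge cr\gamma^4$, so we may assume $\mathcal D\le r\gamma^4$.

**A scalar loop.** Put $s=a^\top u$, $s^\circ=a^\top u^\circ$, $y=\eta+w$ and $e=s-a^\top My$. By construction, $a^\top Mw=\gamma q^{5N}fs$. Therefore, on $[0,T)$,
$$\gamma q^{5N}fs=s-s^\circ-e. \tag{16}$$
Subtracting the ideal dynamics from (1) gives
$$\mathbb E\|s-s^\circ\|^2+\mathbb E\|w\|^2+\mathbb E\|e\|^2\le C\mathcal D.$$

Let $\tilde s$ and $\tilde s^\circ$ be the restrictions of $s$ and $s^\circ$ to $[0,4N)$. Since $w$ vanishes there, $(\tilde s,\eta)$ is independent of $\Theta$. By (15),
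$$\mathbb E\|f(\tilde s-\tilde s^\circ)\|^2\le Cp\gamma^4r,\qquad\mathbb E\|f\tilde s\|^2\le Cr. \tag{17}$$

**The policy finds few of the bands.** Let $Y$ consist of the seed and $y_0,\dots,y_{8N-1}$. Before time $8N$, $w$ depends on the input only through $\tilde s$. Comparing with the law of $Y$ under $\Delta=0$, the chain rule for relative entropy gives
$$I(\Theta;Y)\le\tfrac12\mathbb E\|w\|_{8N}^2\le C\gamma^2r.$$

Let $\tilde e=e\mathbf 1_{[0,8N)}$ and $\Lambda=\{l:\langle\tilde e,F_l\tilde e\rangle>1\}$. This set is a function of $Y$, and $\mathbb E|\Lambda|\le\mathbb E\|e\|^2\le Cr\gamma^4$.

A fixed set of $j$ indices lies in $\Theta$ with probability at most $p^j$. So for fixed $\Lambda$ and $t\ge0$, the binomial expansion gives
$$\mathbb E(1+t)^{|\Theta'\cap\Lambda|}\le e^{tp|\Lambda|}.$$
Apply (5) with $G=|\Theta\cap\Lambda|\log(1/\epsilon)$. We obtain
$$\log(1/\epsilon)\,\mathbb E|\Theta\cap\Lambda|\le C\gamma^2r+C(p/\epsilon)r\gamma^4\le C\gamma^2r.$$
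Thus $\mathbb E|\Theta\cap\Lambda|\le C\kappa r$.

**A test signal.** Put $\zeta_k=b^\top\eta_{k-1}-b^\top A_c^\top\eta_k$ for $1\le k\le N$, and $\zeta_k=0$ otherwise. Since $s_t^\circ=\sum_{j<t}a^\top KA_c^{t-1-j}\eta_j$,
$$\mathbb E[s_t^\circ\zeta_k]=\mathbf 1_{t=k}\qquad(1\le k\le N). \tag{18}$$
Let $\xi=q^{5N}\zeta$. By (15), $\mathbb E\|f\xi\|^2\le Cr$.

Write $f=f'+f''$, where $f'$ sums over $\Theta\setminus\Lambda$ and $f''$ sums over $\Theta\cap\Lambda$. Each value $\xi(e^{i\omega})$ is Gaussian with second moment at most $CN$. By Minkowski's inequality, $E_l=\langle\xi,F_l\xi\rangle$ satisfies $\mathbb EE_l^2\le C$. Since $\xi$ is independent of $\Theta$, Cauchy–Schwarz gives
$$\mathbb E\|f''\xi\|^2\le\mathbb E\sum_{l\in\Theta\cap\Lambda}E_l\le\big(Cr\,\mathbb E|\Theta\cap\Lambda|\big)^{1/2}\le C\sqrt\kappa\,r. \tag{19}$$
We pair (16) with $\chi=ff'\xi$, which is supported in $[0,8N)$.

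**The left side of (16).** Only $\tilde s$ contributes, and
$$\langle q^{5N}fs,\chi\rangle=\langle f\tilde s^\circ,f^2\zeta\rangle+\langle f(\tilde s-\tilde s^\circ),f^2\zeta\rangle-\langle q^{5N}f\tilde s,ff''\xi\rangle.$$
By (18), the first term has mean $N\,\mathbb E\int f^3\ge cr$. By (17) and (19), the means of the other two are at most $C\sqrt p\,\gamma^2r$ and $C\kappa^{1/4}r$ in absolute value. Fix $\kappa$ small, and then $\epsilon_0$ small. It follows that
$$\mathbb E\langle q^{5N}fs,\chi\rangle\ge cr.$$

**The right side of (16).** Note that $\|f'\xi\|\le\|f\xi\|$. The signal $q^{5N}f'\xi$ is supported in $[0,12N)\subset[0,T)$. Hence
$$|\mathbb E\langle s,\chi\rangle|=\gamma^{-1}\big|\mathbb E\langle a^\top Mw,q^{5N}f'\xi\rangle\big|\le C\gamma^{-1}\sqrt{\mathcal Dr}.$$
By (15),
$$|\mathbb E\langle s^\circ,\chi\rangle|\le\mathbb E\big[\|fs^\circ\|\,\|f\xi\|\big]\le Cr.$$
The definition of $\Lambda$ gives $\langle\tilde e,f'\tilde e\rangle\le r$, so
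$$|\mathbb E\langle e,\chi\rangle|\le\mathbb E\big[\langle\tilde e,f'\tilde e\rangle^{1/2}\|f\xi\|\big]\le Cr.$$

**Conclusion.** Comparing the two sides,
$$c\gamma r\le C\gamma^{-1}\sqrt{\mathcal Dr}+Cr.$$
For small $\epsilon_0$, $\gamma$ is large enough to absorb the last term. Thus
$$\mathcal D\ge cr\gamma^4\ge cT\epsilon^2\log(1/\epsilon).$$
Some value of $\Theta$ attains at least this average. For that value, Lemma 2 gives
$$\sqrt{\mathrm{Regret}(T)}\ge c\,\epsilon\sqrt{T\log(1/\epsilon)}-C\big(1+\epsilon\sqrt T\big).$$
Since $\epsilon\sqrt T\ge1$, the claim follows after decreasing $\epsilon_0$. ∎

### F.2 Proof of Theorem 5

The upper bound is Theorem 3 with $L=\log(2+1/\epsilon)$.

For the lower bound, choose an interior point of $\mathcal P$ with $A$ invertible and $B\neq0$. Then $K\ne0$. By (6), $A=(I+BR^{-1}B^\top P)A_c$, so $A_c\ne0$. The result of [5] quoted in Section 3.2 gives the lower bound $c\sqrt T$ for $T\ge T_1$.

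Suppose first that $\epsilon\le\epsilon_0$. If $T\ge C\epsilon^{-2}\log(1/\epsilon)$, Theorem 4 supplies the second term. Otherwise,
$$T\epsilon^2\log(2+1/\epsilon)\le C\sqrt T\,\epsilon\log^{3/2}(2+1/\epsilon)\le C\sqrt T,$$
so the first term suffices.

For $\epsilon_0<\epsilon\le\bar\epsilon$, the claim follows from the case $\epsilon=\epsilon_0$, because the minimax regret is nondecreasing in $\epsilon$. ∎
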